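# A Short Proof of Gridless Frequency Recovery for Arbitrary 3D Antenna Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sánchez-Fernández, Jamali, Llorca and Tulino stated that rank minimization over multilevel Toeplitz matrices recovers $K$ random multidimensional frequencies from any array satisfying an identifiability condition, provided $K$ is below the largest side of the encompassing virtual array. We give a self-contained proof whose core is the diagonalization of a unitary shift followed by the inversion of a Vandermonde system. This core settles linear and planar arrays, and 3D virtual arrays that are thin or not too elongated. In the remaining regime, a step of the original argument fails, as an explicit matrix shows. We replace that step by a dimension count, which gives the theorem there for almost every amplitude vector.

**Index Terms:** Angle of arrival, rank minimization, 3D antenna array, multilevel Vandermonde decomposition.

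## I. Introduction

The directions from which signals reach an antenna array are encoded in the phase differences between its elements. Each source contributes a steering vector, indexed by a frequency with up to three components, and the array observes a linear combination of these vectors. Gridless methods estimate the frequencies without discretizing them, by fitting a positive semidefinite (PSD) multilevel Toeplitz matrix of least rank to the observation.

The main theorem of Sánchez-Fernández et al. [1, Theorem 1] asserts that this fit is exact when the number of sources $K$ is below the *largest* side of a virtual uniform array containing the physical one. The earlier guarantee [2] involved the *smallest* side. In this work we give a simpler proof. Throughout, $X\le Y\le Z$ are the sides of the virtual array.

### A. Contributions

- For $X\le2$ or $K<2Y$, we prove the theorem as stated, using only the spectral theorem and the rank of a Vandermonde matrix (Appendices A and B). The simplification comes from splitting the matrix along its longest axis first, so that the pieces are again Toeplitz.
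- For $X\ge3$ and $K\ge2Y$, the range of a low-rank PSD Toeplitz matrix can fail to contain any steering vector (Example 1). The proof in [1] overlooks this possibility. We show that such matrices produce too few observations to compete with the true solution (Appendices C and D).
- **One qualification remains.** In this second regime we exclude a Lebesgue-null set of amplitude vectors, whereas [1] excludes none. This has no effect when the amplitudes have a joint density and are independent of the frequencies. Corollary 1 removes the exclusion for arrays with a large uniform subarray. We do not know whether it can always be removed.

### B. Related work

The proof in [1] runs a nested factorization twice, once for a decomposition lemma and once for the minimizer. It relies on the Carathéodory–Fejér theorem, the block Toeplitz decomposition of Gurvits and Barnum [3], a diagonality lemma derived from Kronecker's theorem [2, Lemma 3], and a rank inequality for Khatri–Rao products [4]. We assume none of these results.

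Our unitary shift is that of [3]. Inverting a Vandermonde system across lags and subtracting rank-one terms both appear in Yang, Xie and Stoica [2], whose decomposition theorem was reproved by tensor methods in [5].

Two-level PSD Toeplitz matrices without a Vandermonde decomposition go back at least to Rudin [6]. For $X\ge3$ their least rank is $2(X+Y)-6$, by work of Blekherman, Sinn and Velasco [7], transferred to this setting by Qian and Zhang [8, Theorem C]. Our threshold $2Y$ is therefore not new, but it has a proof of a few lines. Example 1 follows Blekherman's construction [9], and further examples are in [8].

Appendix C adapts three known ideas, and proves what it uses: slow growth of a Hilbert function forces a common factor [10], mixed differences measure this growth in two variables [11], and shifts commute on a flat quotient [12].

*Notation:* $(\cdot)^\top$ and $(\cdot)^\dagger$ denote transpose and conjugate transpose, $\otimes$ is the Kronecker product, and $\mathbb T=\mathbb R/\mathbb Z$. The rows of $\mathbf M$ indexed by $\mathcal I$ form $\mathbf M^{(\mathcal I)}$. The coordinate vectors of $\mathbb Z^3$ are $\mathbf e_x,\mathbf e_y,\mathbf e_z$.

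## II. Steering Vectors of Uniform and Arbitrary Arrays

The virtual array is the box of integer points $(a,b,c)$ with $0\le a<X$, $0\le b<Y$ and $0\le c<Z$. Its steering vectors are
$$
\mathbf r(\mathbf f)=\mathbf r_X(f^x)\otimes\mathbf r_Y(f^y)\otimes\mathbf r_Z(f^z),\qquad \mathbf r_n(f)=\big(e^{\mathrm j2\pi cf}\big)_{c=0}^{n-1}.
$$
They differ from those of [1] only in normalization and in the sign of $\mathbf f$. An axis of length one carries no frequency, so $\mathbf f\in\mathbb T^d$ with $d\le3$. For a finite set $G$ of frequencies, $\mathbf R(G)$ has columns $\mathbf r(\mathbf g)$, $\mathbf g\in G$.

The physical array is any set of $N$ points of the box. Its sensing matrix $\mathbf A$ selects the corresponding coordinates.

## III. Gridless Frequency Recovery

The noiseless observation is
$$
\mathbf y=\mathbf A\mathbf s^\star,\qquad \mathbf s^\star=\sum_{k=1}^Ku_k\mathbf r(\mathbf f_k),\qquad u_k\in\mathbb C\setminus\{0\}.
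$$
We write $F=\{\mathbf f_1,\dots,\mathbf f_K\}$ and $\mathbf u=(u_1,\dots,u_K)$.

**Assumption 1.** The frequencies $\mathbf f_k$ are independent and uniform on $\mathbb T^d$.

### A. Problem statement

A matrix indexed by a box is *multilevel Toeplitz* if each entry depends only on the difference of its two indices. A *Vandermonde decomposition* writes it as a positive combination of distinct matrices $\mathbf r(\mathbf g)\mathbf r(\mathbf g)^\dagger$. Let $\mathcal T$ be the set of PSD multilevel Toeplitz matrices on the virtual array. The program of [1] is
$$
\min_{t,\ \mathbf s,\ \mathbf S\in\mathcal T}\operatorname{rank}\mathbf S\quad\text{s.t.}\quad
\begin{bmatrix}\mathbf S&\mathbf s\\ \mathbf s^\dagger&t\end{bmatrix}\succeq0,\quad \mathbf A\mathbf s=\mathbf y. \tag{P}
$$

**Definition 1** ([1]). We write $\mathbf A\in\mathcal A^{(K)}$ if, for some set $\mathcal L$ of more than $2K$ rows, the following hold with probability one.

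- **1.C** $\mathbf A^{(\mathcal L)}\mathbf R(F')$ is injective, where $F'$ consists of $2K$ independent uniform frequencies.
- **2.C** For every set $G$ of at most $K$ frequencies disjoint from $F$,
$$\operatorname{rank}\mathbf A^{(\mathcal L)}\mathbf R(F\cup G)=K+\operatorname{rank}\mathbf A^{(\mathcal L)}\mathbf R(G).$$

**Remark 1.** We use only 2.C. In it, $G$ may depend on $F$, as it does when [1] applies the condition to a minimizer. If $G$ were fixed in advance, a linear array occupying only even positions would qualify, although it cannot distinguish $f$ from $f+\frac12$.

The frequencies are extracted by the algorithm of [1], with the pairing test of [2, Sec. III-C].

**Algorithm 1.**

1. Factor $\mathbf S=\mathbf C\mathbf C^\dagger$, with $\mathbf C$ of full column rank.
2. Take the row sets $\mathcal I_x=\{a\le X-2\}$, $\mathcal I_y=\{a=0,\ b\le Y-2\}$ and $\mathcal I_z=\{a=b=0,\ c\le Z-2\}$. For each axis $\alpha$ of length at least two, solve $\mathbf C^{(\mathcal I_\alpha)}\mathbf U_\alpha=\mathbf C^{(\mathcal I_\alpha+\mathbf e_\alpha)}$.
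3. Read the candidate components $f^\alpha$ from the eigenvalues $e^{\mathrm j2\pi f^\alpha}$ of $\mathbf U_\alpha$.
4. Return the combinations $\mathbf f$ for which $\mathbf r(\mathbf f)\in\operatorname{range}\mathbf S$.

### B. Main results on recovery

**Definition 2.** A nonzero PSD two-level Toeplitz matrix on the $X\times Y$ box is *residual* if its range contains no vector $\mathbf r_X(f^x)\otimes\mathbf r_Y(f^y)$.

**Lemma 1.** *Every $\mathbf S\in\mathcal T$ of rank less than $2Z$ can be written as*
$$
\mathbf S=\sum_{i=1}^qp_i\,\mathbf r(\mathbf g_i)\mathbf r(\mathbf g_i)^\dagger+\sum_{l=1}^J\mathbf T_l\otimes\mathbf r_Z(z_l)\mathbf r_Z(z_l)^\dagger, \tag{1}
$$
*where $p_i>0$, the $\mathbf T_l$ are residual, and $q+\sum_l\operatorname{rank}\mathbf T_l=\operatorname{rank}\mathbf S$. The rank $\rho$ of any residual matrix satisfies $2Y\le\rho<XY$.*

*Proof:* See Appendix A.

The next lemma is needed only for part ii) of the theorem.

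**Lemma 2.** *The union of the ranges of all residual matrices of rank $\rho$ is covered by finitely many smooth images of manifolds of real dimension at most $5\rho-2$.*

*Proof:* See Appendix C.

We say that *recovery is exact* if the minimum of (P) is $K$ and every minimizer has the following properties: $\mathbf s=\mathbf s^\star$, the matrix $\mathbf S$ has a unique Vandermonde decomposition, its frequency set is $F$, and Algorithm 1 returns $F$.

**Theorem 1.** *Let $K<\max\{X,Y,Z\}$ and $\mathbf A\in\mathcal A^{(K)}$, and let Assumption 1 hold.*

*i) If $X\le2$ or $K<2Y$, then with probability one recovery is exact for all $\mathbf u$ with nonzero entries.*

*ii) For arbitrary $X,Y,Z$ and Lebesgue-almost every $\mathbf u$, recovery is exact with probability one.*

*Proof:* See Appendix B for i) and Appendix D for ii).

**Corollary 1.** *Under the hypotheses of Theorem 1, the conclusion of i) also holds if the physical array contains $K$ distinct translates of $\{0,\ell\mathbf e_z,\dots,(K-1)\ell\mathbf e_z\}$ for some integer $\ell\ge1$. It therefore holds whenever the array contains a uniform $X_c\times Y_c\times Z_c$ subarray with $X_c+Y_c+Z_c\ge2K+2$.*

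*Proof:* See Appendix E.

**Example 1.** Let $X=Y=3$. Identify $\mathbb C^9$ with the polynomials $p(x,y)$ of degree at most two in each variable. On the group $\Gamma=\{(\xi,\pm\xi):\xi^4=1\}$, the nine monomials give seven distinct characters. Hence restriction to $\Gamma$ has kernel spanned by $x^2-y^2$ and $x^2y^2-1$, and its image is the hyperplane $\sum_\xi p(\xi,\xi)=\sum_\xi p(\xi,-\xi)$. Define a two-level Toeplitz matrix $\mathbf T$ by
$$
p^\top\mathbf T\bar p=\sum_{\gamma\in\Gamma\setminus\{(1,1)\}}|p(\gamma)|^2-\tfrac17|p(1,1)|^2 .
$$
By the Cauchy–Schwarz inequality, $\mathbf T\succeq0$. The equality case shows that the form vanishes exactly on the span of the two polynomials above and a third one with no zero on $\Gamma$. The first two have no common zero outside $\Gamma$. A steering vector in the range of $\mathbf T$ would give a common zero of all three, so $\mathbf T$ is residual, of rank $6$.

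**Remark 2.** In [1, Appendix B], the range of a minimizer $\mathbf S$ is placed in the span of a product family of steering vectors. That span is then asserted to have dimension $\operatorname{rank}\mathbf S$, using only $\mathbf S\in\mathcal T$ and $\operatorname{rank}\mathbf S<Z$. The range would thus be spanned by steering vectors. For $Z\ge7$, the matrix $\mathbf T\otimes\mathbf r_Z(0)\mathbf r_Z(0)^\dagger$ refutes this inference, though not the theorem itself.

## IV. Application Scenarios

Part i) covers all linear and planar arrays and all virtual arrays with $Z\le2Y$. This includes every configuration simulated in [1]. It also covers the elongated design with a $2\times2$ cross-section recommended there. Corollary 1 covers the 3D arrays in $\mathcal A^{(K)}$ that meet the size condition of [1, Corollary 1]. None of these cases needs Lemma 2 or excludes any amplitude vector.

## V. Conclusions

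Splitting along the longest axis reduces the recovery theorem to condition 2.C, unless residual blocks occur. Such blocks require $X\ge3$ and $K\ge2Y$, and even then they can affect only a null set of signals. Whether they ever defeat a fixed amplitude vector with positive probability remains open.

## Appendix A: Proof of Lemma 1

*Splitting one level.* Let $\mathbf V$ be a PSD multilevel Toeplitz matrix of rank $\rho$, indexed by pairs $(\beta,c)$ whose last coordinate satisfies $0\le c<n$. Suppose that $\rho<2n$, or that $\beta$ takes only one value.

Write $\mathbf V$ as the Gram matrix of vectors $\mathbf v_{\beta,c}\in\mathbb C^\rho$, with the inner product linear in its first argument. The families $(\mathbf v_{\beta,c})_{c\le n-2}$ and $(\mathbf v_{\beta,c+1})_{c\le n-2}$ have the same Gram matrix, so some unitary matrix maps the first to the second. Let $e^{\mathrm j2\pi z_l}$ be its distinct eigenvalues and $\mathbf E_l$ its spectral projections. Then
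$$
\mathbf V_{(\beta,c),(\beta',c')}=\sum_le^{\mathrm j2\pi(c-c')z_l}(\mathbf V_l)_{\beta,\beta'},\qquad (\mathbf V_l)_{\beta,\beta'}=\langle\mathbf E_l\mathbf v_{\beta,0},\mathbf E_l\mathbf v_{\beta',0}\rangle. \tag{2}
$$
That is, $\mathbf V=\sum_l\mathbf V_l\otimes\mathbf r_n(z_l)\mathbf r_n(z_l)^\dagger$ with $\mathbf V_l\succeq0$. The ranks of the $\mathbf V_l$ sum to $\rho$, because $\operatorname{rank}\mathbf V_l\le\operatorname{rank}\mathbf E_l$ and rank is subadditive.

Each $\mathbf V_l$ is multilevel Toeplitz. This is trivial if $\beta$ takes one value. Otherwise fix $\beta,\beta'$ and let $c-c'$ run through its $2n-1$ values. Then (2) is a Vandermonde system in at most $2n-1$ unknowns $(\mathbf V_l)_{\beta,\beta'}$. Its solution is unique, and its left side depends only on $\beta-\beta'$.

*The decomposition.* Split $\mathbf S$ along $z$. Suppose a piece $\mathbf V_l=\mathbf C\mathbf C^\dagger$, with $\mathbf C$ of full column rank, has a steering vector $\mathbf C\mathbf w$ in its range. Subtracting $\mathbf C\mathbf w\mathbf w^\dagger\mathbf C^\dagger/\|\mathbf w\|^2$ leaves a PSD Toeplitz matrix of rank one less. Repeating until every piece is zero or residual gives (1).

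*The rank bounds.* A residual matrix is singular, so $\rho<XY$. If $\rho<2Y$, splitting it along $y$ and then along $x$ gives a Vandermonde decomposition. The steering vectors of that decomposition lie in its range, a contradiction. ∎

## Appendix B: Proof of Theorem 1, Part i)

With probability one, $F$ satisfies 2.C and the components $f_k^z$ are distinct. Fix such an $F$. Condition 2.C says that the columns of $\mathbf A^{(\mathcal L)}\mathbf R(F)$ are independent and that their span meets the range of $\mathbf A^{(\mathcal L)}\mathbf R(G)$ only in zero. Consequently, for any frequency set $G$,
$$
\mathbf y=\sum_{\mathbf g\in G}c_{\mathbf g}\mathbf A\mathbf r(\mathbf g),\quad|G|\le K\quad\Longrightarrow\quad G=F\ \text{ and }\ c_{\mathbf f_k}=u_k\ \text{ for all }k. \tag{3}
$$
Indeed, set $c_{\mathbf g}=0$ outside $G$ and move the terms with $\mathbf g\in F$ to the left. Applying 2.C to $G\setminus F$ gives $c_{\mathbf f_k}=u_k\ne0$. Thus $F\subseteq G$, and the sets are equal by their sizes.

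The matrix
$$
\sum_{k=1}^K\begin{bmatrix}u_k\mathbf r(\mathbf f_k)\\1\end{bmatrix}\begin{bmatrix}u_k\mathbf r(\mathbf f_k)\\1\end{bmatrix}^\dagger
$$
is feasible for (P). Hence every minimizer has $\operatorname{rank}\mathbf S\le K<Z$ and admits the form (1). If $X\le2$ or $K<2Y$, the rank bounds in Lemma 1 force $J=0$. We now show that $J=0$ suffices, whatever the values of $X$ and $Y$.

Positivity of the block matrix gives $\mathbf s\in\operatorname{range}\mathbf S$, so $\mathbf s$ is a combination of the $q\le K$ vectors $\mathbf r(\mathbf g_i)$. By (3),
$$
q=K,\qquad\mathbf s=\mathbf s^\star,\qquad\mathbf S=\mathbf R(F)\mathbf P\mathbf R(F)^\dagger,
$$
with $\mathbf P$ positive diagonal. By 2.C with $|G|=1$, the range of $\mathbf S$ contains no further steering vector. Every Vandermonde decomposition therefore uses only $F$, and its weights are determined because $\mathbf R(F)$ is injective.

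In Algorithm 1, $\mathbf C=\mathbf R(F)\mathbf P^{1/2}\mathbf O$ for a unitary $\mathbf O$. Each row set used contains the points $(0,0,c)$ with $0\le c<K$, so $\mathbf C^{(\mathcal I_\alpha)}$ is injective. The unique solution in step 2 is thus $\mathbf U_\alpha=\mathbf O^\dagger\operatorname{diag}(e^{\mathrm j2\pi f_k^\alpha})\mathbf O$, and step 4 returns exactly $F$. ∎

## Appendix C: Proof of Lemma 2

Let $\mathbf T$ be residual of rank $\rho$, so that $2\le\rho<XY$. Let $\mathcal P_{a,b}$ be the space of polynomials with $\deg_x<a$ and $\deg_y<b$. Identify $\mathcal P_{X,Y}$ with $\mathbb C^{XY}$ and put
$$
\langle p,p'\rangle=p^\top\mathbf T\overline{p'},\qquad I=\{p:\langle p,p\rangle=0\},\qquad I_{a,b}=I\cap\mathcal P_{a,b},\qquad\delta_{a,b}=\dim I_{a,b}.
$$
The subspace $I$ has codimension $\rho$, and $p^\top\mathbf t=0$ for $p\in I$ and $\mathbf t\in\operatorname{range}\mathbf T$. By the Toeplitz property, multiplication by $x$ or $y$ preserves the form as long as the products stay in $\mathcal P_{X,Y}$.

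**Step 1.** *If $w\in\mathcal P_{X-1,Y-1}$ and $(x-\xi)w,\ (y-\eta)w\in I$ for some $\xi,\eta\in\mathbb C$, then $w\in I$.*

Otherwise, comparing norms gives $|\xi|=|\eta|=1$. The nonzero vector $\mathbf T\bar w$ has entries $t_{a,b}=\langle x^ay^b,w\rangle$, and for $a\le X-2$,
$$
t_{a,b}=\langle x^{a+1}y^b,xw\rangle=\bar\xi\,t_{a+1,b}.
$$
The same argument in $y$ gives $t_{a,b}=\xi^a\eta^bt_{0,0}$. This puts a steering vector in the range of $\mathbf T$, a contradiction.

**Step 2.** *For $1\le b\le Y$, put $e_b=\delta_{X,b}-\delta_{X,b-1}-\delta_{X-1,b}+\delta_{X-1,b-1}$. If $I_{X,b}\ne0$, then $e_b\ge1$. If $e_b=1$, then the greatest common divisor $h$ of $I_{X,b}$ belongs to $I$.*

Let $h$ have degrees $\kappa$ in $x$ and $\mu$ in $y$. For $|\eta|\ne1$, put $L_a=\{p(x,\eta):p\in I_{a,b}\}$. Comparing norms shows that $(y-\eta)w\in I$ if and only if $w\in I$. Hence $\dim L_a=\delta_{a,b}-\delta_{a,b-1}$.

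After multiplication by a power of $x$, some element of $I_{X,b}$ has $x$-degree $X-1$. The quotients $p/h$ with $p\in I_{X,b}$ have no common factor, so they have finitely many common zeros. We can therefore choose $\eta$ so that $L_X$ contains a polynomial of degree $X-1$ and has greatest common divisor $h(x,\eta)$, of degree $\kappa$.

The elements of $L_X$ of degree less than $X-1$ form a hyperplane containing $L_{X-1}$. Thus $e_b=\dim L_X-\dim L_{X-1}\ge1$.

Suppose $e_b=1$, so that this hyperplane equals $L_{X-1}$. Since $xL_{X-1}\subseteq L_X$, the space $L_X$ contains all multiples, of degree less than $X$, of its nonzero element of least degree. Division with remainder shows that it contains nothing else, so $\dim L_X=X-\kappa$. Together with the same argument for the other variable, this gives
$$
\delta_{a,b}-\delta_{a,b-1}=a-\kappa\quad(a=X-1,\,X),\qquad\delta_{X,b}-\delta_{X-1,b}=b-\mu. \tag{4}
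$$

For $a\in\{X-1,X\}$ and $c\in\{b-1,b\}$, let $M_{a,c}$ be the image in $\mathcal P_{X,Y}/I$ of the multiples of $h$ in $\mathcal P_{a,c}$. Its dimension is $(a-\kappa)(c-\mu)-\delta_{a,c}$. By (4), the four dimensions agree. All four spaces lie in $M=M_{X,b}$, so they coincide.

Multiplication by $x$ on $M_{X-1,b}$ and by $y$ on $M_{X,b-1}$ therefore defines two operators on $M$. They commute, as one sees on representatives from $\mathcal P_{X-1,b-1}$. If $M\ne0$, they have a common eigenvector, which contradicts Step 1. Hence $M=0$ and $h\in I$.

**Step 3.** *Counting parameters.*

Let $\lambda$ be the least $y$-degree of a nonzero element of $I$. Then $I_{X,\lambda}=0$, so $\rho\ge X\lambda$. If $2\lambda\ge Y$, the whole space $\mathbb C^{XY}$ has real dimension at most $4\rho\le5\rho-2$ and serves as the cover.

Assume $2\lambda<Y$. The $Y-\lambda$ integers $e_b$ with $b>\lambda$ are positive, and their sum is $\delta_{X,Y}-\delta_{X-1,Y}\le Y$. At most $\lambda$ of them exceed one, so $e_b=1$ for some $b\ge Y-\lambda>\lambda$. By Step 2, $I_{X,b}$ consists of all multiples in $\mathcal P_{X,b}$ of a polynomial $h$ of degrees $(\kappa,\lambda)$. Here $\kappa+\lambda\ge1$, since $\mathbf T\ne0$. Therefore
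$$
\rho\ge Xb-\delta_{X,b}=\lambda X+\kappa(b-\lambda)\ge\kappa\lambda+\kappa+\lambda. \tag{5}
$$
The range of $\mathbf T$ lies in the annihilator $W_h$ of the multiples of $h$ in $\mathcal P_{X,Y}$. By (5) and $Y-b\le\lambda$,
$$
\dim_{\mathbb C}W_h=\lambda X+\kappa(Y-\lambda)\le\rho+\kappa\lambda.
$$

The conjugate reversal $\tilde h=x^\kappa y^\lambda\,\bar h(1/x,1/y)$ has the same norm as $h$, by the Toeplitz property. It lies in $I_{X,b}$ and is thus a scalar multiple of $h$. After rescaling, $\tilde h=h$ and the coefficient vector of $h$ has length one. Such polynomials form a real sphere of dimension $\kappa\lambda+\kappa+\lambda$.

Over this sphere, the annihilators of $h\mathcal P_{X-\kappa,Y-\lambda}$ have constant dimension and form a smooth vector bundle. By (5), its total real dimension is at most
$$
2\rho+3\kappa\lambda+\kappa+\lambda\le5\rho-2(\kappa+\lambda)\le5\rho-2.
$$
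There are finitely many pairs $(\kappa,\lambda)$, which proves the lemma. ∎

## Appendix D: Proof of Theorem 1, Part ii)

By part i) we may assume $d=3$. Let $\mathcal E$ be the set of vectors $\mathbf A\mathbf s$ with $\mathbf s$ in the range of a matrix (1) of rank at most $K$ and with $J\ge1$. By Appendix B and Fubini's theorem, it suffices to show that $\mathbf y\notin\mathcal E$ for almost every choice of frequencies and amplitudes.

A multiple of a steering vector has five real parameters. By Lemma 2, a vector $\mathbf t\otimes\mathbf r_Z(z)$, with $\mathbf t$ in the range of a residual matrix of rank $\rho$, has at most $5\rho-1$. Hence $\mathcal E$ is covered by finitely many smooth images of manifolds of dimension less than $5K$. Its $5K$-dimensional Hausdorff measure is zero.

The map $\Phi:(\mathbf f_1,\dots,\mathbf f_K,\mathbf u)\mapsto\mathbf y$ is real analytic on the connected $5K$-dimensional manifold $\mathbb T^{3K}\times\mathbb C^K$. Its differential therefore attains its largest rank on an open set of full measure. By (3), the fibre through almost every point is finite, so the constant rank theorem shows that this rank is $5K$. The open set is thus covered by countably many neighborhoods on which $\Phi$ has a Lipschitz inverse. It follows that $\Phi^{-1}(\mathcal E)$ is Lebesgue-null. ∎

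## Appendix E: Proof of Corollary 1

We use Prony's annihilating filter. Let $\mathbf n_1,\dots,\mathbf n_K$ be the starting points of the translates. The determinant of $[e^{\mathrm j2\pi\mathbf n_i\cdot\mathbf f_k}]_{i,k}$ is a signed sum of distinct characters, hence a nonzero trigonometric polynomial. With probability one it does not vanish, and the numbers $\omega_k=e^{\mathrm j2\pi\ell f_k^z}$ are distinct.

Suppose a minimizer has $J\ge1$. Then (1) involves at most $q+J\le K-1$ frequencies $z$ along the last axis. Choose a nonzero polynomial $\varphi(\omega)=\sum_{c<K}\varphi_c\omega^c$ that vanishes at all the corresponding points $e^{\mathrm j2\pi\ell z}$. Since $\mathbf s\in\operatorname{range}\mathbf S$ and $\mathbf A\mathbf s=\mathbf A\mathbf s^\star$,
$$
0=\sum_{c<K}\varphi_c\,s_{\mathbf n_i+c\ell\mathbf e_z}=\sum_{k=1}^Ku_k\varphi(\omega_k)e^{\mathrm j2\pi\mathbf n_i\cdot\mathbf f_k},\qquad i=1,\dots,K.
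$$
Thus $\varphi$ has $K$ distinct roots, a contradiction. Hence $J=0$, and Appendix B applies.

For the last assertion, part i) lets us assume $K\ge2Y$. Then $X_c+Y_c\le K$, so $Z_c\ge K+2$. The number of translates contained in the subarray is
$$
X_cY_c(Z_c-K+1)\ge X_c+Y_c+Z_c-K-1>K.\qquad∎
$$
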